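\documentclass[12pt,onecolumn,journal,letterpaper]{IEEEtran}
\usepackage{amssymb,amsmath}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\hgt}{\operatorname{ht}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

\title{On the reachability and observability\\ of subdivided graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A path running Laplacian consensus is reachable (observable) from each of its nodes only when its order is a power of two. We determine which other network shapes can have this property. Fix a connected multigraph $H$ with no node of degree two and some node of degree at least three, and replace its edges by unweighted paths. Some resulting graph is reachable from every single node if and only if $H$ has no loop, and in that case a positive proportion of the choices of lengths work. If $H$ has no loop and at least three nodes, much more holds. For a positive proportion of the lengths, the nonzero Laplacian eigenvalues are simple and Galois conjugate, so that one signal broadcast to any nonempty proper set of nodes controls the network. For infinitely many lengths, the eigenvector matrix has no vanishing minor. If $H$ has loops, then for a positive proportion of the lengths the reachable node sets are described by one greatest common divisor for each loop.
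\end{abstract}

\section{Introduction}

Agents running a consensus protocol can often be driven, or measured, at only a few places. A designer who does not know these places in advance would like the network to be reachable and observable from whichever node is available.

Parlangeli and Notarstefano \cite{PN} found that this is an arithmetic question. A path is reachable from every node exactly when its order is a power of two, and a cycle is reachable from every pair of nodes exactly when its order is prime. They proposed to study next the graphs that are built from paths and cycles, and treated products of paths in \cite{NP}.

Every connected graph is built from paths in another sense. Unless it is a path or a cycle, it arises from a multigraph without nodes of degree two, its \emph{skeleton}, by replacing each edge with a path. The skeleton is the shape of the network, and the path lengths play the role of the order in \cite{PN}. We ask which obstructions to reachability belong to the shape, and which ones disappear for suitable lengths.

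Three lines of earlier work are relevant. The first concerns Laplacian controllability, starting with \cite{Tanner}. Symmetries and equitable partitions give necessary conditions \cite{RJME}. Exact results are available for special families, such as threshold graphs \cite{Hsu17}, cographs \cite{MHM} and certain composite graphs \cite{Hsu18,HY}. Aguilar and Gharesifard \cite{AG} call a graph \emph{essentially controllable} if one signal broadcast to any nonempty proper set of nodes controls it. See \cite{survey} for a recent survey.

The second line concerns continuous parameters. Simple eigenvalues and nonvanishing eigenvector entries are generic when the edge weights vary \cite{PPP}. For metric graphs the same holds when the real edge lengths vary, with exceptions caused by loops \cite{Fr,BL}. These perturbation arguments do not apply to integer lengths and unit weights. The path shows that their conclusion can then fail for almost all lengths.

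The third line is algebraic. Irreducibility of the characteristic polynomial implies controllability \cite{Godsil}, and a large Galois group prevents minors of the eigenvector matrix from vanishing \cite{Emmrich}. The difficulty is to verify these hypotheses. Kronecker's theorem helps when a single eigenvalue, or a symmetric pair, lies outside the spectrum of the infinite path \cite{MS,GHM}. An infinite family of trees with irreducible adjacency polynomial is given in \cite{AM}. A general skeleton produces several such outlying eigenvalues, compare \cite{KMPZ}. Moreover, the sparse polynomials that arise are reciprocal, so Schinzel's theorem on nonreciprocal factors \cite{Sch} gives no information.

We make two contributions. First, we classify the shapes that can be reachable from every node. A skeleton has such a subdivision if and only if it has no loop, and then a set of lengths of positive density works (Theorem~\ref{thm:node}). The path is thus the only loopless shape for which good lengths have density zero. For skeletons with loops, we find all reachable node sets for a positive density of lengths (Theorem~\ref{thm:sets}). The least number of control nodes that a skeleton permits is the number of its loops, or one if it has none.

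Second, we classify the shapes that permit two much stronger properties (Theorem~\ref{thm:all}). A skeleton has an essentially controllable subdivision if and only if it is loopless and has at least three nodes, and again a positive density of lengths works. Exactly the same skeletons have infinitely many subdivisions whose eigenvector matrix has no vanishing minor. This is the property that Chebotar\"ev's theorem gives for the Fourier matrix of a cycle of prime order \cite{Tao}. Both conclusions apply to every connected simple graph of minimum degree at least three.

These results rest on an irreducibility theorem for the Laplacian polynomial (Theorem~\ref{thm:irr}). Its proof uses a sieve to remove the eigenvalues of the kind found in paths and cycles, and an auxiliary polynomial to show that all the others are conjugate. The statement on minors also uses a height bound of Amoroso and David and the classification of permutation groups of prime degree. We give no numerical bounds on the densities or on the lengths.

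Section~\ref{sec:pre} sets up the problem. Section~\ref{sec:spec} studies the Laplacian spectrum of subdivisions, and Section~\ref{sec:main} derives the results on reachability and observability. The Appendix states the three deeper theorems that we quote.

\paragraph*{Notation}
We write $\N=\{1,2,\dots\}$, $\ev_v$ for a coordinate vector and $\one$ for the all-ones vector. For $a\in\Z^m$ and $x=(x_e)$ we put $x^a=\prod_e x_e^{a_e}$. For a scalar $z$ and $\ell\in\Z^m$, $z^\ell$ is the vector $(z^{\ell_e})$. The \emph{density} of $\mathcal L\subset\N^m$ is $\lim_{N\to\infty}N^{-m}|\mathcal L\cap[1,N]^m|$, when the limit exists. Irreducibility is over $\Q$ unless another field is named.

\section{Preliminaries and problem set-up}
\label{sec:pre}

\subsection{Skeletons and subdivisions}

A \emph{skeleton} is a finite connected multigraph $H$ with no node of degree two and at least one node of degree three or more. Parallel edges and loops are allowed, and a loop counts twice in the degree. Throughout, $H$ has $h$ nodes, $m\ge2$ edges, degrees $d_v$ and maximum degree $\Delta$. Constants may depend on $H$. A \emph{bundle} is a loopless skeleton with two nodes.

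For $\ell\in\N^m$, the \emph{subdivision} $H(\ell)$ is obtained by replacing each edge $e$ with a path of $\ell_e$ edges. We consider only subdivisions that are simple graphs. The number of nodes is
\[
 n=h+\sum_e(\ell_e-1).
\]
The vectors $\ell$ with some entry below a given bound have density zero. In Section~\ref{sec:spec} we therefore assume $\ell_e\ge3$ whenever we form $H(\ell)$.

\subsection{Network reachability and observability}

Let $L$ be the unweighted Laplacian of $H(\ell)$. The network dynamics are
\[
 \dot{\mathbf x}=-L\mathbf x+B\mathbf u,\qquad \mathbf y=B^T\mathbf x .
\]
For a set $I_o$ of control (observation) nodes, $B$ has the columns $\ev_i$, $i\in I_o$. For a broadcast input, $B$ is a single column $b$, the indicator of the receiving nodes. As $L$ is symmetric, reachability and observability are equivalent, and we mostly mention only the former.

\begin{lemma}[PBH test and conjugation]
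\label{lem:pbh}
The pair $(L,B)$ is reachable if and only if no eigenvector $\psi$ of $L$ has $B^T\psi=0$. If the eigenvector of a simple eigenvalue is orthogonal to $b\in\Q^n$, then so are the eigenvectors of all its algebraic conjugates.
\end{lemma}

The first assertion is the Popov--Belevitch--Hautus test. For the second, choose $\psi$ with algebraic entries and apply a field automorphism to $L\psi=\lambda\psi$ and $b^T\psi=0$.

\subsection{The reduced characteristic polynomial}

Suppose that a loop of $H$ has length $k$. Number its nodes $0,\dots,k-1$, starting at the node of $H$. For $0<j<k/2$, the vector with entries $\sin(2\pi ji/k)$ at these nodes $i$ and zero elsewhere is an eigenvector of $L$. We call it a \emph{loop mode}. The corresponding eigenvalues are the roots of
\[
 C_k(\lambda)=\prod_{0<j<k/2}\bigl(\lambda-2+2\cos(2\pi j/k)\bigr)\in\Z[\lambda].
\]
We define the monic polynomial $P_\ell\in\Z[\lambda]$ by
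\[
 \det(\lambda I-L)=\lambda\,P_\ell(\lambda)\prod_{e\text{ loop}}C_{\ell_e}(\lambda).
\]
Connectedness gives $P_\ell(0)\ne0$.

Put $\lambda(z)=2-z-z^{-1}$. A number is \emph{trigonometric} if it equals $\lambda(\zeta)$ for a root of unity $\zeta$. An irreducible polynomial is trigonometric if its roots are. By Kronecker's theorem, an irreducible factor of $P_\ell$ with all its roots in $[0,4]$ is trigonometric. Since $L$ is positive semidefinite, \emph{every other irreducible factor has a root greater than $4$}. We call $\alpha\in(-1,0)$ an \emph{outlier} if $\lambda(\alpha)$ is an eigenvalue of $L$. Outliers correspond to the eigenvalues greater than $4$.

\section{Spectral properties of the Laplacian of a subdivision}
\label{sec:spec}

In this section we determine how $P_\ell$ factors for typical lengths.

\subsection{The secular polynomial}

We first encode all subdivisions of $H$ in one polynomial, by a discrete form of the scattering description of metric graphs \cite{KS}. Set
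\[
 \varphi_v(z)=1+(d_v-1)z,\qquad t_v=\frac{1+z}{\varphi_v},\qquad r_v=t_v-1=\frac{(2-d_v)z}{\varphi_v},
\]
\[
 c(z)=\prod_v\varphi_v(z),\qquad c^*(z)=z^hc(1/z)=\prod_v(z+d_v-1).
\]
The polynomials $c$ and $c^*$ are coprime and have no zero with $1/2<|z|<2$. No $r_v$ is identically zero.

Consider two matrices indexed by the $2m$ half-edges of $H$. The matrix $S(z)$ is block diagonal, with the block $S_v=t_v\one\one^T-I$ on the half-edges at $v$. The matrix $T(x)$ exchanges the two halves of each edge $e$ and multiplies them by $x_e$. We also use the $h\times h$ matrix
\begin{equation}
\label{eq:M}
 M(z,x)=\diag(\varphi_v)+(1+z)\sum_{e=uv}
 \frac{x_e^2(\ev_u\ev_u^T+\ev_v\ev_v^T)-x_e(\ev_u\ev_v^T+\ev_v\ev_u^T)}{1-x_e^2}.
\end{equation}
Let $\delta_e=1$ if $e$ is a loop and $\delta_e=2$ otherwise.

\begin{lemma}[Secular polynomial]
\label{lem:F}
There is $F\in\Z[z,x]$ such that
\begin{equation}
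\label{eq:F}
 F(z,x)\prod_{e\text{ loop}}(1-x_e)=c(z)\det(I-ST)=\det M\,\prod_e(1-x_e^2).
\end{equation}
It has degree $\delta_e$ in $x_e$. As a polynomial in $x$, it has constant term $c(z)$, and the coefficient of $x^\delta$ is $\pm c^*(z)$. For $\beta\ne0,\pm1$, the order of vanishing of $F(z,z^\ell)$ at $\beta$ is the multiplicity of $\lambda(\beta)$ as a root of $P_\ell$.
\end{lemma}

\begin{IEEEproof}
Let $Z$ be the incidence matrix of nodes and half-edges, so that $S=Z^T\diag(t_v)Z-I$. Then
\[
 \det(I-ST)=\det(I+T)\det\bigl(I-\diag(t_v)ZT(I+T)^{-1}Z^T\bigr).
\]
On the halves of $e$ we have $T(I+T)^{-1}=(T-x_e^2I)/(1-x_e^2)$. This proves the second equality in \eqref{eq:F}. The middle expression is a polynomial of degree at most two in each $x_e$, and the last one lies in $\Z[z][[x]]$. Hence both lie in $\Z[z,x]$.

The antisymmetric vector on the halves of a loop $e$ is an eigenvector of $ST$ with eigenvalue $x_e$, which gives the factor $1-x_e$. The extreme coefficients follow from $\det S_v=\pm(z+d_v-1)/\varphi_v$.

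Put $u_k=(z^{-k}-z^k)/(z^{-1}-z)$. The tridiagonal block of $L-\lambda(z)I$ on the interior of an edge of length $k$ has determinant $u_k$. The corner entries of its inverse are $u_{k-1}/u_k$ on the diagonal and $1/u_k$ off it. Eliminating these blocks leaves the Schur complement $(z^{-1}-1)M(z,z^\ell)$ on the nodes of $H$. Therefore
\[
 F(z,z^\ell)\prod_{e\text{ loop}}(1-z^{\ell_e})=(1-z)^{m-h}(1+z)^mz^n\det(L-\lambda(z)I).
\]
Away from $0,\pm1$, the functions $1-z^k$ and $C_k(\lambda(z))$ have the same simple zeros, and neither $\lambda(z)$ nor $\lambda'(z)$ vanishes. The last assertion follows.
\end{IEEEproof}

Kurasov and Sarnak proved that the secular polynomial of a metric graph is irreducible, with exceptions due to loops and bundles \cite{Kur}. We need the following counterpart.

\begin{lemma}[Factors of $F$]
\label{lem:Firr}
If $H$ is not a bundle, $F$ is irreducible in $\C[z,x]$. For every skeleton, each irreducible factor of $F$ in $\C[z,x]$ has at least three terms.
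\end{lemma}

\begin{IEEEproof}
Since $c$ and $c^*$ are coprime, no nonconstant factor depends on $z$ alone. We may therefore work over an algebraic closure of $\C(z)$.

Call two distinct edges \emph{linked} if they share a node and are not parallel non-loop edges. Let $e,f$ be linked at $v$. Put $(X_e,k_e)=(r_ux_e^2,1)$ if $e=vu$ is not a loop, and $(X_e,k_e)=(x_e,2)$ if it is. Let $\rho_e=k_et_v-1\ne0$, and use the same notation for $f$. Setting the other edge variables to zero in \eqref{eq:F} turns $F/c$ into
\begin{equation}
\label{eq:two}
 (1-\rho_eX_e)(1-\rho_fX_f)-k_ek_ft_v^2X_eX_f .
\end{equation}
As a polynomial in $x_e$ this has two terms, with coprime coefficients. The constant coefficient $1-\rho_fX_f$ has simple zeros in $x_f$. By Eisenstein's criterion \eqref{eq:two} is irreducible. Its degrees are $\delta_e$ and $\delta_f$.

Thus, in any factorization of $F$ into two factors, one factor has full degree in both $x_e$ and $x_f$, and the other involves neither. If $H$ is not a bundle, any two parallel edges are linked to a common third edge. Any two edges are then joined by a chain of links, so $F$ is irreducible. It has at least three terms, because $c$ has at least two.

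For a bundle, $F=F_+F_-$ with $F_\pm=\varphi_v\det(I\mp S_v\diag(x_e))$. These polynomials have degree one in each $x_e$. The restriction of $F_\pm/\varphi_v$ to any two variables is \eqref{eq:two} with $X_e=\pm x_e$, $X_f=\pm x_f$ and $k_e=k_f=1$. The same argument applies to each of them.
\end{IEEEproof}

\begin{lemma}[Location of the outliers]
\label{lem:out}
There are at most $h$ outliers. If $\ell_{\min}=\min_e\ell_e$ is large enough, then $4$ is not an eigenvalue, and every outlier $\alpha$ satisfies
\[
 1/\Delta\le|\alpha|\le2/3,\qquad \min_v|\varphi_v(\alpha)|=O\bigl((2/3)^{\ell_{\min}}\bigr).
\]
\end{lemma}

\begin{IEEEproof}
A nonzero vector that vanishes at the nodes of $H$ has Rayleigh quotient less than $4$. This gives the first assertion. It also shows that the Schur complement in the proof of Lemma~\ref{lem:F} is defined for all $\lambda\ge4$. For $-1<z<0$,
\[
 \frac{(1+z)|z|^k}{1-z^{2k}}=\frac{|z|^k}{1+|z|+\dots+|z|^{2k-1}}\le\frac1k .
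\]
Hence $M(z,z^\ell)=\diag(\varphi_v(z))+O(1/\ell_{\min})$ uniformly on this interval and in the limit $z\to-1$. The matrix can be singular only near a point $-1/(d_v-1)$ with $d_v\ge3$. There $1/\Delta\le|z|\le2/3$, and the error term is $O((2/3)^{\ell_{\min}})$.
\end{IEEEproof}

\subsection{Trigonometric eigenvalues}

If $\zeta$ has order $q\ge3$, then whether $\lambda(\zeta)$ is a root of $P_\ell$ depends only on $\ell$ modulo $q$. We must show that these infinitely many congruences can be avoided simultaneously. For this we use a \emph{reference vector} $\ell^*\in\Z^m$, whose entries need not be positive.
\begin{itemize}
\item If $H$ is a bundle, all entries are $1$.
\item If $H$ is neither a bundle nor a tree, the entries are $0$ on a spanning tree, $2$ on one further edge, and $1$ on the remaining edges.
\item If $H$ is a tree, it has at least three leaves. The entries are $-1,-1,1$ on three pendant edges and $0$ elsewhere.
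\end{itemize}
In the last two cases
\begin{equation}
\label{eq:nstar}
 h-1+\sum_e(\ell^*_e-1)=\pm1 .
\end{equation}

\begin{lemma}[The reference vector]
\label{lem:ref}
The following statements hold.
\begin{enumerate}
\item $F(\zeta,\zeta^{\ell^*})\ne0$ for every root of unity $\zeta\ne\pm1$.
\item For all nonzero complex numbers $w_0$ and $w_e$, the Laurent polynomial $F\bigl(w_0z,(w_ez^{\ell^*_e})_e\bigr)$ in $z$ is nonzero.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(i) For a bundle, $F(z,z^{\ell^*})=(1-z^2)^m(1+2(m-1)z+z^2)$ has only real zeros. For the other skeletons, let $\zeta$ have order $q$ and choose lengths $\ell\equiv\ell^*\pmod q$. It suffices to show that $\lambda=\lambda(\zeta)$ is not an eigenvalue of $H(\ell)$.

Suppose that $\psi$ is an eigenvector. Along each edge its values $\psi(j)$ form a combination of $\zeta^j$ and $\zeta^{-j}$. They extend to a $q$-periodic sequence, which vanishes if two consecutive terms do. We simplify the graph in two ways.

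Let $e$ be a non-loop edge with $q\mid\ell_e$. Its two ends carry the same value $\psi(0)$. Its total contribution to $L\psi$ at these ends is $2\psi(0)-\psi(1)-\psi(-1)=\lambda\psi(0)$. The other edges at the two ends therefore contribute $\lambda\psi(0)$ in total. Contracting the whole path $e$ to one node thus gives a solution of the eigenvalue equation on the smaller graph. This solution is nonzero. Otherwise the equation at an end of $e$ would give $\psi(0)=\psi(1)=0$, and $\psi$ would vanish everywhere.

Next let $e$ be a loop with $\ell_e\equiv1\pmod q$. Then $\psi(1)=\psi(\ell_e)=\psi(0)=\psi(\ell_e-1)$, so the loop contributes nothing at its base node. Deleting it again leaves a nonzero solution.

If $H$ is not a tree, these operations lead to a cycle of length congruent to $2$ modulo $q$. It does not have the eigenvalue $\lambda$, since $\zeta^2\ne1$. If $H$ is a tree, they lead to a star with three legs of lengths congruent to $-1,-1,1$. With $X_e=zx_e^2$, the secular polynomial of this star is
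\[
 \prod_e(1+X_e)\Bigl(1+2z-(1+z)\sum_e\frac{X_e}{1+X_e}\Bigr).
\]
At $X=(z^{-1},z^{-1},z^3)$ it equals $z^{-2}(z^2-1)^3$, which does not vanish at $\zeta$.

(ii) If $H$ is not a tree, set $z=0$. The edge variables then vanish outside a forest, and $S(0)T$ is a weighted non-backtracking matrix of that forest. It is nilpotent, so the value of $F$ is $1$.

If $H$ is a tree, expand $\det(I-ST)$ in principal minors. A minor is indexed by a set of half-edges. It vanishes unless the edges with exactly one chosen half, oriented towards that half, have equal in- and out-degree at each node. In a tree there can be no such edges. Therefore
\[
 \det(I-ST)=\sum_{Y}\pm\prod_{e\in Y}x_e^2\prod_v\bigl(d_Y(v)t_v-1\bigr),
\]
where $Y$ runs over the edge sets and $d_Y(v)$ is the degree in $Y$. The factor of $v$ has a simple zero at $z=0$ if $d_Y(v)=1$, and is nonzero there otherwise. After the substitution, the term of $Y$ has order
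\[
 \#\{v:d_Y(v)=1\}+2\sum_{e\in Y}\ell_e^*
\]
at $z=0$. The minimum is $-2$. It is attained only by the path joining the two leaves whose edges have $\ell_e^*=-1$, so this term cannot cancel.
\end{IEEEproof}

\begin{lemma}[Possible orders]
\label{lem:forms}
There are finitely many pairs $(f_i,g_i)$ of affine forms on $\Z^m$, with integer coefficients, having the following properties. Each $g_i$ is nonconstant, $g_i(\ell^*)=0$ and $f_i(\ell^*)\ne0$. If $\zeta$ has order $q$ and $F(\zeta,\zeta^\ell)=0$, then $q$ divides both $f_i(\ell)$ and $g_i(\ell)$ for some $i$.
\end{lemma}

\begin{IEEEproof}
By Laurent's theorem (see the Appendix), the torsion points of $\{F=0\}\subset(\C^\times)^{m+1}$ lie in finitely many torsion cosets $w\mathbb T$ contained in this hypersurface. A coset of codimension one would give a binomial factor of $F$, contrary to Lemma~\ref{lem:Firr}. So the characters that are trivial on $\mathbb T$ form a lattice in $\Z^{m+1}$ of rank at least two.

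By Lemma~\ref{lem:ref}(ii), this lattice is not orthogonal to $(1,\ell^*)$. Choose nonzero vectors $a,b$ in it with $a\cdot(1,\ell^*)\ne0$ and $b\cdot(1,\ell^*)=0$. Multiply both by the order of $w$, so that they are trivial on $w\mathbb T$. The forms $a\cdot(1,\ell)$ and $b\cdot(1,\ell)$ are as required.
\end{IEEEproof}

The next argument is a simple instance of Ekedahl's sieve \cite{Ek}.

\begin{proposition}[Avoiding trigonometric roots]
\label{prop:sieve}
For every skeleton, the set of $\ell$ such that $P_\ell$ has no trigonometric root has a positive density. So does its subset defined by $\ell\equiv\ell^*\pmod 2$.
\end{proposition}

\begin{IEEEproof}
By Lemma~\ref{lem:out}, only the orders $q\ge3$ matter. If the linear parts of $f_i$ and $g_i$ are dependent, an integer combination of the two forms is a nonzero constant. The pair then has bounded common divisors. For every other pair, fix two variables on which the linear parts have a nonzero determinant. Let $Y$ be an integer exceeding these bounds, the absolute values of these determinants, and all $|f_i(\ell^*)|$.

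We first prove that the densities exist. A pair with independent linear parts takes each value at most $N^{m-2}$ times on $[1,N]^m$. Its nonzero values with both coordinates divisible by $q$ number $O(N^2/q^2)$. Hence the vectors $\ell$ admitting some order $q>Y$ have upper density $O(1/Y)$. The orders $3\le q\le Y$ impose a periodic condition on $\ell$. Letting $Y\to\infty$ proves the claim.

For positivity, put $W=(Y!)^2$ and restrict to $\ell\equiv\ell^*\pmod W$. Then
\[
 f_i(\ell)=f_i(\ell^*)\,(1+k_iY!)\qquad\text{with }k_i\in\Z .
\]
Suppose that an order $q\ge3$ occurs, with $q\mid f_i(\ell)$ and $q\mid g_i(\ell)$. If all prime factors of $q$ were at most $Y$, then $q$ would divide $f_i(\ell^*)$ and hence $W$. This contradicts Lemma~\ref{lem:ref}(i). So some prime $p>Y$ divides both values, and $p\le|f_i(\ell)|=O(N)$.

Take $N=KW$, so that our progression has $K^m$ points in $[1,N]^m$. For given $i$ and $p$, the two congruences determine two coordinates modulo $p$ in terms of the others. As $p\nmid W$, they exclude at most $K^{m-2}(K/p+1)^2$ points. Summing over $p$, each pair excludes at most $2K^m/Y+O(WK^{m-1})$ points. If $Y$ is more than eight times the number of pairs, at least half of the progression survives for large $K$. Since $W$ is even, both densities are positive.
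\end{IEEEproof}

\subsection{The remaining eigenvalues are conjugate}

In this subsection $H$ is not a bundle. Fix $\theta\in(0,\infty)^m$ with coordinates linearly independent over $\Q$. Consider any sequence of lengths $\ell$ and real numbers $N$ such that
\begin{equation}
\label{eq:seq}
 N\to\infty,\qquad \ell/N\to\theta .
\end{equation}
Assertions about $\ell$ are meant for all sufficiently late terms of this sequence. A quantity is \emph{negligible} if it is $O(e^{-\eta N})$ for some $\eta>0$ depending only on $H$ and $\theta$. For a Laurent polynomial $G(z,x)$ we write $G[\beta]=G(\beta,\beta^\ell)$.

The \emph{weight} of a monomial $x^a$ is $a\cdot\theta$. Distinct monomials have distinct weights. Since outliers satisfy $|\alpha|\le2/3$, a fixed nonzero Laurent polynomial in $x$ alone is dominated at $x=\alpha^\ell$ by its term of least weight.

\begin{lemma}[Nonvanishing]
\label{lem:nonzero}
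If a fixed $G\in\Q[z^{\pm1},x^{\pm1}]$ is not divisible by $F$, then $G[\alpha]\ne0$ for every outlier $\alpha$.
\end{lemma}

\begin{IEEEproof}
As $F$ is irreducible, eliminating $z$ produces a nonzero polynomial in $x$ alone in the ideal $(F,G)$. It does not vanish at $\alpha^\ell$, whereas $F[\alpha]=0$.
\end{IEEEproof}

We next single out one outlier. Put
\[
 z_0=-\frac1{\Delta-1},\qquad \omega=\delta\cdot\theta,\qquad
 \Sigma=\{a\in\Z^m:0\le a\cdot\theta<\omega\}.
\]

\begin{lemma}[Separating one outlier]
\label{lem:sep}
There are a fixed $s\in\Z[z,x^{\pm1}]$, a fixed $\sigma>\omega$, and for each $\ell$ an outlier $\alpha_*$, such that:
\begin{enumerate}
\item $\lambda(\alpha_*)$ is a simple root of $P_\ell$, and $\alpha_*\to z_0$;
\item $|s[\alpha_*]|=|z_0|^{-(\sigma+o(1))N}$;
\item $|s[\beta]|\le1$ whenever $\beta$ is another outlier or the reciprocal of an outlier.
\end{enumerate}
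\end{lemma}

\begin{IEEEproof}
Let $U$ be the set of nodes of degree $\Delta$, and put $\varphi(z)=1+(\Delta-1)z$. Assign the monomial $x_e$ to each edge with both ends in $U$, including loops. Assign $x_e^2$ to each edge with exactly one end in $U$. Let $\xi$ be the assigned monomial of least weight, let $\mu$ be its weight, and put $\xi_0=\xi[z_0]$.

Consider the complex disc $\mathcal D=\{|z-z_0|\le e^{-\eta_0N}\}$. We take $\eta_0>0$ so small that both $|\xi_0|$ and $(2/3)^{\ell_{\min}}$ are $o(e^{-\eta_0N})$. On $\mathcal D$, each ratio $(z/z_0)^{\ell_e}$ differs negligibly from $1$. The block of $M(z,z^\ell)$ outside $U$ differs negligibly from the invertible matrix $\diag(\varphi_w(z_0))_{w\notin U}$. By \eqref{eq:M}, the Schur complement on $U$ is
\begin{equation}
\label{eq:eff}
 \varphi(z)I+\xi_0\,(E+\text{negligible}),
\end{equation}
uniformly on $\mathcal D$, where
\[
 E=\begin{cases}
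 -(1+z_0)(\ev_u\ev_v^T+\ev_v\ev_u^T)&\text{if }\xi=x_e,\ e=uv,\ u,v\in U,\\
 -(1+z_0)\,r_w(z_0)\,\ev_v\ev_v^T&\text{if }\xi=x_e^2,\ e=vw,\ v\in U,\ w\notin U.
 \end{cases}
\]
Indeed, an edge $e=vw$ leaving $U$ contributes $\bigl((1+z)-(1+z)^2/\varphi_w\bigr)x_e^2$ at $v$ to leading order. Two distinct edges $e,f$ leaving $U$ contribute $O(|x_ex_f|)$, and $\theta_e+\theta_f>\mu$. All the remaining terms also have weight greater than $\mu$ or carry a negligible factor.

The matrix $E$ is symmetric. There is a nonzero rational $\kappa$ such that $-\kappa$ is a simple eigenvalue of $E$ and all its eigenvalues lie in $\{0,\pm\kappa\}$. Use the variable $\tau=\varphi(z)/\xi_0$. By \eqref{eq:eff}, at any outlier in $\mathcal D$ the distance from $\tau$ to $\{0,\pm\kappa\}$ is negligible. By Rouch\'e's theorem, $\det M(z,z^\ell)$ has exactly one zero, counted with multiplicity, in $|\tau-\kappa|<|\kappa|/2$. This zero is real by symmetry. It is our $\alpha_*$, and (i) holds.

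Define
\[
 R(z)=c^*(z)\prod_{w\notin U}\varphi_w(z),\qquad
 s_0=\varphi\,(\varphi+\kappa\xi)\,x^{-a}R^{\,k}.
\]
Since $R(z_0)\ne0$, we have $|s_0[\alpha_*]|=|z_0|^{(2\mu-a\cdot\theta+o(1))N}$. At the other outliers in $\mathcal D$, the value is smaller by a negligible factor, whose exponent does not depend on $a$ or $k$. The weights are dense in $\R$ because $m\ge2$. We can thus choose $a$ with $a\cdot\theta-2\mu$ positive and so small that $s_0$ tends to zero at those outliers.

By Lemma~\ref{lem:out}, $R$ is negligible at the outliers outside $\mathcal D$ and at the reciprocals of all outliers. The other factors of $s_0$ are at most $e^{O(N)}$ there. For a large fixed $k$, then, $s_0$ tends to zero at these points too. Clearing the denominator of $\kappa$ and taking a high enough power of $s_0$ gives $s$.
\end{IEEEproof}

The key step is to build a polynomial from $s$ that is small at the zeros of $F$ on the unit torus. We use the pigeonhole principle, in the spirit of the classical constructions of Siegel and Fekete.

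\begin{lemma}[Auxiliary polynomial]
\label{lem:aux}
For every $\varepsilon>0$ there is a Laurent polynomial with integer coefficients
\begin{equation}
\label{eq:G}
 G=b_0(z,x)+\sum_{i=1}^Kb_i(x)s^i,
\end{equation}
where all exponents of $x$ in $b_0,\dots,b_K$ lie in $\Sigma$, such that:
\begin{enumerate}
\item $|G(z,x)|\le\varepsilon$ whenever $F(z,x)=0$ and $|z|=|x_e|=1$ for all $e$;
\item $F$ does not divide $G$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: reduction to $\Sigma$.} Write $F=\sum_kF_k(z)x^k$. The coefficients $F_0=c$ and $F_\delta=\pm c^*$ have no zeros on the annulus $\mathcal A=\{2/3\le|z|\le3/2\}$. Modulo $F$, we make the replacements
\[
 x^a\mapsto-\sum_{k\ne0}\frac{F_k}{F_0}x^{a+k}\quad\text{if }a\cdot\theta<0,\qquad
 x^a\mapsto-\sum_{k\ne\delta}\frac{F_k}{F_\delta}x^{a-\delta+k}\quad\text{if }a\cdot\theta\ge\omega .
\]
Each replacement moves the weight towards $[0,\omega)$ by at least $\min_e\theta_e$, and never jumps over this interval. After $O(1+\|a\|)$ rounds, $x^a$ has become a combination of monomials $x^b$ with $b\in\Sigma$ and $\|b\|=O(1+\|a\|)$. The coefficients lie in $\Q(z)$ and are bounded by $e^{O(1+\|a\|)}$ on $\mathcal A$. Extend this reduction linearly over $\Z[z^{\pm1}]$.

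\emph{Step 2: counting.} Let $K$ be large. For every choice of $a_2,\dots,a_m\in\{0,\dots,K-1\}$, choose $a_1=O(K)$ with $a\in\Sigma$. This gives $K^{m-1}$ exponents $a$. Consider the $2^{K^{m+1}}$ expressions
\[
 \sum_{i=1}^K\sum_a p_{i,a}\,x^as^i,\qquad p_{i,a}\in\{0,\dots,2^K-1\}.
\]
Each has exponents of size $O(K)$ and coefficients of total size $e^{O(K)}$. Its reduction is $\sum_b\gamma_b(z)x^b$, where $b$ runs over a fixed set of $O(K^{m-1})$ points of $\Sigma$ and $|\gamma_b|\le e^{O(K)}$ on $\mathcal A$.

Expand $\gamma_b=\sum_{j\in\Z}\gamma_{b,j}z^j$ on $\mathcal A$. The coefficients are real, and Cauchy's estimate gives $|\gamma_{b,j}|\le e^{O(K)}(2/3)^{|j|}$. There is therefore a constant $C$ such that, for large $K$,
\[
 \sum_b\sum_{|j|>CK}|\gamma_{b,j}|\le\varepsilon/4 .
\]
There remain $J=O(K^m)$ pairs $(b,j)$. Divide $[0,1)^J$ into cubes of side at most $\varepsilon/(2J)$. Only $\exp(O(K^m\log K))$ cubes are needed, which is fewer than $2^{K^{m+1}}$ for large $K$. So two of our expressions have their vectors of fractional parts in the same cube.

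Their difference is $\sum_{i\ge1}b_i(x)s^i$, with some $b_i\ne0$. In its reduction, each of the $J$ coefficients is within $\varepsilon/(2J)$ of an integer $n_{b,j}$. Put $b_0=-\sum n_{b,j}z^jx^b$. The Laurent coefficients of the reduction of $G$ then have absolute sum at most $\varepsilon$. This proves (i).

\emph{Step 3: nondivisibility.} Keep $G$ fixed and evaluate it at $\alpha_*$. For each $i\ge1$ with $b_i\ne0$, Lemma~\ref{lem:sep} gives
\[
 |(b_is^i)[\alpha_*]|=|z_0|^{(\nu_i-i\sigma+o(1))N},
\]
where $\nu_i\in[0,\omega)$ is the least weight in $b_i$. Also $|b_0[\alpha_*]|\le e^{o(N)}$. Since $\sigma>\omega$, the nonzero term with the largest $i$ dominates. Hence $G[\alpha_*]\ne0=F[\alpha_*]$, which proves (ii).
\end{IEEEproof}

\begin{proposition}[A single nontrigonometric factor]
\label{prop:one}
Let $H$ be a skeleton that is not a bundle. For all sufficiently late terms of \eqref{eq:seq}, $P_\ell$ has exactly one nontrigonometric irreducible factor, and this factor has multiplicity one.
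\end{proposition}

\begin{IEEEproof}
The minimal polynomial of $\lambda(\alpha_*)$ is such a factor, and it has multiplicity one. Suppose that there is another one for infinitely many terms. Let $\alpha$ be an outlier belonging to that factor, and let $D$ be its degree over $\Q$.

The number $\alpha$ is an algebraic unit, and $\alpha_*$ is not among its conjugates. Every conjugate $\beta$ satisfies $F[\beta]=0$, and $\lambda(\beta)$ is an eigenvalue of $L$. Thus $\beta$ lies on the unit circle, with at most $2h$ exceptions. These exceptions are outliers other than $\alpha_*$ or reciprocals of outliers. In all cases $1/\Delta\le|\beta|\le\Delta$.

We first bound $D$ from below. The zeros of $c$ are not algebraic integers, so the norm of $c(\alpha)$ is a nonzero integer. The factor $c(\alpha)$ of this norm is negligible, and the other factors are bounded. Hence $D\ge\eta N$, with $\eta>0$ depending only on $H$ and $\theta$.

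Choose $\varepsilon\in(0,1)$ with $\varepsilon^\eta\Delta^{2h\omega}<1$, and let $G$ be given by Lemma~\ref{lem:aux}. By Lemma~\ref{lem:nonzero}, $G[\alpha]$ is a nonzero algebraic integer. At the conjugates on the unit circle, $|G[\beta]|\le\varepsilon$. At the exceptional ones, $|s[\beta]|\le1$, and each exponent $a\in\Sigma$ occurring in \eqref{eq:G} has $|a\cdot\ell|\le\omega N$. So there $|G[\beta]|\le C_G\Delta^{\omega N}$, with $C_G$ independent of $N$. Taking the norm gives
\[
 1\le\prod_\beta|G[\beta]|\le\varepsilon^{\eta N-2h}\bigl(C_G\Delta^{\omega N}\bigr)^{2h}.
\]
The right side tends to zero, a contradiction.
\end{IEEEproof}

Call $\ell$ \emph{regular} if $P_\ell$ is irreducible and not trigonometric.

\begin{theorem}[Factorization of the Laplacian polynomial]
\label{thm:irr}
Let $H$ be a skeleton that is not a bundle.
\begin{enumerate}
\item For $\ell$ in a set of density one, $P_\ell$ is the product of one nontrigonometric irreducible polynomial and possibly some trigonometric factors.
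\item The set of regular $\ell$ has a density, and this density is positive.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
For $N\in\N$ and $\theta$ uniformly distributed in $(0,1]^m$, the vector $(\lceil N\theta_e\rceil)_e$ is uniformly distributed in $\{1,\dots,N\}^m$. Almost every $\theta$ has coordinates that are linearly independent over $\Q$. Statement (i) follows from Proposition~\ref{prop:one} and dominated convergence. Statement (ii) then follows from Proposition~\ref{prop:sieve}.
\end{IEEEproof}

\section{Reachability and observability of subdivided graphs}
\label{sec:main}

\subsection{Control at individual nodes}

Let $I_o$ be a set of nodes and $e$ a loop of $H$. Let $i_1,\dots,i_k$ be the positions of the nodes of $I_o$ on this loop, counted from its base node. Put
\[
 q_e(I_o)=\gcd(\ell_e,2i_1,\dots,2i_k).
\]
This equals $\ell_e$ if the loop contains no node of $I_o$.

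\begin{theorem}[All reachable sets]
\label{thm:sets}
Let $H$ be a skeleton that is not a bundle. For every regular $\ell$, and hence on a set of positive density, the following statements hold for each nonempty set $I_o$.
\begin{enumerate}
\item $H(\ell)$ is reachable (observable) from $I_o$ if and only if $q_e(I_o)\le2$ for every loop $e$.
\item The unobservable subspace is spanned by loop modes. The loop $e$ contributes one mode for each of the eigenvalues
\[
 2-2\cos\frac{2\pi j}{q_e(I_o)},\qquad 0<j<q_e(I_o)/2 .
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The roots of $P_\ell$ are simple eigenvalues of $L$. Suppose that one of their eigenvectors vanishes at a node $i$. By Lemma~\ref{lem:pbh} they all do. Then $\ev_i-\one/n$ is a combination of loop modes, so it vanishes at the nodes of $H$. This is impossible, since none of its entries is zero.

Only combinations of loop modes can therefore vanish on $I_o$. Modes of different loops have disjoint supports, and modes of one loop have different eigenvalues. So it suffices to test them one at a time. The mode $\sin(2\pi ji/\ell_e)$ vanishes on $I_o$ exactly when $\ell_e$ divides $2ji_1,\dots,2ji_k$. This means that $j$ is a multiple of $\ell_e/q_e(I_o)$, and both statements follow.
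\end{IEEEproof}

\begin{remark}[Comparison with the cycle]
Condition (i) is the cycle test of \cite{PN}, with the base node counted as a control node, except for the treatment of the prime $2$. This change is needed for cycles as well. For example, a hexagon is reachable from two nodes at distance two.
\end{remark}

\begin{theorem}[Reachability from every node]
\label{thm:node}
For a skeleton $H$, the following are equivalent:
\begin{enumerate}
\item $H$ has no loop;
\item some subdivision of $H$ is reachable (observable) from every single node;
\item $H(\ell)$ has this property for all $\ell$ in a set of positive density.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Clearly (iii) implies (ii). A loop mode vanishes at the nodes of $H$, so (ii) implies (i). If $H$ is not a bundle, Theorem~\ref{thm:sets} shows that (i) implies (iii).

Let $H$ be a bundle. By Proposition~\ref{prop:sieve}, on a set of positive density all lengths are odd and $P_\ell$ has no trigonometric root. The reflection that reverses every edge then fixes no node. It gives a factorization $P_\ell=P_+P_-$ over $\Q$. Here $P_+$ belongs to the symmetric vectors orthogonal to $\one$, and $P_-$ to the antisymmetric vectors. Their degrees are $n/2-1$ and $n/2$.

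Among the symmetric vectors, those vanishing at both nodes of $H$ form a hyperplane, and the same holds for the antisymmetric vectors. As in Lemma~\ref{lem:out}, each of $P_\pm$ has at most one root greater than $4$, counted with multiplicity. Every irreducible factor has such a root, so $P_+$ and $P_-$ are irreducible. They have different degrees, and hence the spectrum is simple.

If an eigenvector belonging to $P_\pm$ vanished at a node, then by Lemma~\ref{lem:pbh} the whole corresponding subspace would vanish there. Neither subspace does, since $n>2$ and the reflection fixes no node.
\end{IEEEproof}

\begin{corollary}[Control nodes required by a shape]
If a skeleton has $k$ loops, then every subdivision needs at least $\max(1,k)$ control nodes. This number suffices for all lengths in a set of positive density.
\end{corollary}

\begin{IEEEproof}
The loop modes force a control node in the interior of each loop. For $k\ge1$, choose position $1$ on each loop and apply Theorem~\ref{thm:sets}. For $k=0$, apply Theorem~\ref{thm:node}.
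\end{IEEEproof}

\begin{remark}[Density one is impossible]
Suppose that $H$ contains a cycle whose edges have lengths divisible by $3$. The pattern $0,1,-1$, repeated around this cycle and extended by zero, is an eigenvector that vanishes at the nodes of $H$. If $H$ is a tree, it has two pendant edges at a common node. When both have length $1$ modulo $3$, they support an eigenvector with eigenvalue $1$ that vanishes at this node. So for every skeleton, reachability from every node also fails on a set of positive density.
\end{remark}

\subsection{Broadcast inputs and nonvanishing minors}

We say that a graph has the \emph{Chebotar\"ev property} if its Laplacian spectrum is simple and every square submatrix of its eigenvector matrix is invertible.

\begin{theorem}[Reachability from every input]
\label{thm:all}
For a skeleton $H$, the following are equivalent:
\begin{enumerate}
\item $H$ has no loop and has at least three nodes;
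\item some subdivision of $H$ is essentially controllable;
\item for all $\ell$ in a set of positive density, $(L,b)$ is reachable for every $b\in\Q^n$ that is neither parallel nor orthogonal to $\one$;
\item infinitely many subdivisions of $H$ have the Chebotar\"ev property.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Suppose that (i) fails, so that $H$ has a loop or is a bundle. Every subdivision then has a nontrivial reflection preserving the set of nodes of $H$. This set is nonempty and proper, and an input broadcast to it reaches only symmetric states. So (ii) fails. A loop gives an eigenvector with a zero entry. In a bundle, two symmetric eigenvectors give a vanishing minor at the two nodes of $H$. So (iv) fails too.

Assume (i), and let $\ell$ be regular. By Lemma~\ref{lem:pbh}, a rational vector orthogonal to one nonconstant eigenvector is orthogonal to all of them. It is then parallel to $\one$. This proves (iii), which implies (ii). It remains to deduce (iv) from (i).

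\emph{Step 1: regular lengths with $n-1$ prime.} Fix $\theta$ as in \eqref{eq:seq}. Proposition~\ref{prop:one} holds along every sequence satisfying \eqref{eq:seq}. Its conclusion therefore holds whenever $N$ is large and $\ell/N$ lies in a suitable fixed neighborhood of $\theta$. Choose $\ell^0\in\N^m$ with a positive multiple in the interior of this neighborhood, and with $g_i(\ell^*+\ell^0)\ne0$ for all the forms of Lemma~\ref{lem:forms}. Put
\[
 \ell=\ell^*+k\ell^0,\qquad W=\prod_i|f_i(\ell^*)\,g_i(\ell^*+\ell^0)| .
\]
We have $g_i(\ell)=k\,g_i(\ell^*+\ell^0)$ and $f_i(\ell)\equiv f_i(\ell^*)\pmod k$. Every common divisor of these two values thus divides $W$. If $k$ is a large multiple of $W$, Lemmas~\ref{lem:out}, \ref{lem:ref}(i) and \ref{lem:forms} exclude all trigonometric roots. So $\ell$ is regular.

By \eqref{eq:nstar}, the degree of $P_\ell$ is $n-1=\pm1+k\sum_e\ell_e^0$. By Dirichlet's theorem, the primes $p$ arising in this way have a divergent sum of reciprocals. The primes of the form $(r^j-1)/(r-1)$, with $r$ a prime power and $j\ge2$, have a convergent one. Indeed, there are $O(\sqrt X\log X)$ of them up to $X$, since $j=2$ forces $r$ to be a power of two. We obtain infinitely many regular $\ell$ for which $p=n-1$ is a prime not of this form.

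\emph{Step 2: the Galois group.} Let $\Gamma$ be the Galois group of $P_\ell$. It is transitive of degree $p$. For $p>23$, the classification recalled in the Appendix shows that either $|\Gamma|\le p^2$ or $\Gamma$ contains the alternating group. We exclude the first case by applying the bound of Amoroso and David to conjugates of one number, an idea from \cite{AD}.

Let $\alpha$ be an outlier. It is a unit of degree at least $p$, and at most $2h$ of its conjugates lie off the unit circle. Their moduli are at most $\Delta$, so every conjugate has height $O(1/p)$. Consider the matrix $(\log|\gamma(\beta)|)$, with rows indexed by the automorphisms $\gamma$ of the normal closure of $\Q(\alpha)$ and columns by the conjugates $\beta$. Each row has at most $2h$ nonzero entries, and no column is zero. Its rank is therefore at least $p/(2h)$.

For large $p$ we thus find three multiplicatively independent conjugates. Each has degree at most two over the splitting field of $P_\ell$, so together they generate a field of degree at most $8|\Gamma|$. If $|\Gamma|\le p^2$, the product of their heights is at least a constant times $p^{-2}(\log p)^{-C}$. This contradicts the upper bound $O(p^{-3})$. Hence $\Gamma$ contains the alternating group.

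\emph{Step 3: the minors.} We argue as in \cite{Emmrich}. Scale the nonconstant eigenvectors so that $\Gamma$ permutes them, and use $\one$ as the constant eigenvector. The group $\Gamma$ is transitive on sets of nonconstant eigenvectors of any given size. Fix a set $I_o$ of $j$ rows. The $j\times j$ minors on these rows fall into at most two orbits, up to sign, according to whether they use the column $\one$. It suffices to find a nonzero minor in each orbit.

The restriction of $\one$ to $I_o$ can be completed to a basis of $\R^{I_o}$ by restrictions of other eigenvectors. This handles the minors that use $\one$. The other minors exist only for $j<n$. In that case restriction maps $\one^\perp$ onto $\R^{I_o}$, so one of them is nonzero as well.
\end{IEEEproof}

\begin{remark}[Observation from one snapshot]
In a graph with the Chebotar\"ev property, a state made of $j$ known modes is determined by one simultaneous reading of any $j$ nodes. If the $j$ modes are unknown and $2j\le n$, any $2j$ nodes suffice.
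\end{remark}

\section{Conclusions}

We have determined which obstructions to reachability and observability are imposed by the shape of an unweighted consensus network. Each loop of the skeleton requires its own control node. Without loops, a positive proportion of the subdivisions are reachable from every node. If the skeleton also has at least three nodes, a positive proportion are essentially controllable, and infinitely many have the Chebotar\"ev property.

The proofs treat one skeleton at a time. It remains open whether good lengths can always be bounded by a polynomial in the number of edges, and whether the Chebotar\"ev property holds with positive density.

\appendix

\subsection{Torsion points on subvarieties}

A torsion coset of $(\C^\times)^k$ is a translate of a connected algebraic subgroup by a point whose coordinates are roots of unity. Laurent's theorem \cite{Laurent} states that the torsion points of an algebraic subvariety $V\subset(\C^\times)^k$ lie in finitely many torsion cosets contained in $V$.

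\subsection{Heights of independent numbers}

For an algebraic integer $\alpha$ of degree $D$, let $\hgt(\alpha)=D^{-1}\sum_\beta\log\max(1,|\beta|)$, where $\beta$ runs over its conjugates. We use the case of three numbers of a theorem of Amoroso and David \cite{AD}. There are absolute constants $C_0,C>0$ such that, if $\alpha_1,\alpha_2,\alpha_3$ are multiplicatively independent algebraic integers generating a field of degree $D'$, then
\[
 \hgt(\alpha_1)\hgt(\alpha_2)\hgt(\alpha_3)\ge\frac{C_0}{D'(\log 3D')^{C}} .
\]

\subsection{Permutation groups of prime degree}

Let $p>23$ be a prime that is not of the form $(r^j-1)/(r-1)$ with $r$ a prime power and $j\ge2$. A transitive permutation group of degree $p$ either lies in the affine group of order $p(p-1)$ or contains the alternating group. This follows from Burnside's theorem and the classification of finite simple groups \cite{DM}.

\end{document}
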